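# A Short Proof of the Maximum Principle for Regular Trajectories in a Problem with Equality State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the nondegenerate maximum principle of Arutyunov and Karamzin for a smooth free-time problem with equality state constraints and a closed control set. The assumptions are theirs: the optimal trajectory is regular, the sets of feasible control values along it are uniformly bounded, and the state and terminal constraints are regular and coordinated. The proof uses one penalty functional, one application of the Ekeland principle, and a single needle variation. It relies on no earlier maximum principle and on no subdifferential calculus.

## 1. STATEMENT OF THE PROBLEM AND MAIN DEFINITIONS

We study the problem

$$
\begin{aligned}
&K_0(p)+\int_{t_1}^{t_2}f_0(x,u,t)\,dt\to\min,\qquad \dot x=f(x,u,t),\qquad t\in[t_1,t_2],\quad t_1<t_2,\\
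&G(x,t)=0,\qquad K_1(p)\le0,\qquad K_2(p)=0,\qquad p=(x_1,x_2,t_1,t_2),\qquad u(t)\in U.
\end{aligned}\tag{1}
$$

Our aim is a direct proof of the main theorem of Arutyunov and Karamzin [1, Th. 1], whose setting and terminology we keep.

Here $x\in\mathbb R^n$, $x_k=x(t_k)$, and the set $U\subseteq\mathbb R^m$ is closed. The mappings $G$, $K_1$, $K_2$ have $d(G)$, $d(K_1)$, $d(K_2)$ components. The mapping $G$ is of class $C^2$, and the other data are of class $C^1$. Controls are measurable and essentially bounded. A process $(p,x,u)$ is *admissible* if it meets all constraints in (1). Subscripts that name a variable denote partial derivatives, multipliers and gradients are rows, and $\top$ denotes transposition.

The state constraints are assumed *regular* throughout: $\operatorname{rank}G_x=d(G)$ wherever $G=0$. Fix an admissible process $(p^*,x^*,u^*)$, and let $T=[t_1^*,t_2^*]$.

The terminal constraints are *regular* at $p^*$ if $\operatorname{rank}K_2'(p^*)=d(K_2)$ and some vector $d\in\ker K_2'(p^*)$ satisfies $(K_1^j)'(p^*)d>0$ for every $j$ with $K_1^j(p^*)=0$. They are *coordinated* with the state constraints at $p^*$ if, for all $p$ near $p^*$,

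$$K_1(p)\le0,\quad K_2(p)=0\quad\Longrightarrow\quad G(x_1,t_1)=G(x_2,t_2)=0.$$

Put

$$\Gamma=G_xf+G_t,\qquad U(t)=\{u\in U:\ \Gamma(x^*(t),u,t)=0\}.$$

The *limit normal cone* $N_U(u)$ at $u\in U$ (see [2]) consists of the limits of sequences $\alpha_i(\zeta_i-u_i)$, where $\alpha_i\ge0$, $\zeta_i\to u$, and $u_i$ is a point of $U$ nearest to $\zeta_i$. A diagonal argument shows that the mapping $N_U$ has closed graph.

**Definition 1.** The trajectory $x^*$ is *regular* if, for all $t\in T$ and $u\in U(t)$,

$$\operatorname{rank}\Gamma_u(x^*(t),u,t)=d(G),\qquad \operatorname{im}\Gamma_u^\top(x^*(t),u,t)\cap N_U(u)=\{0\}.$$

Equivalently, $\nu\Gamma_u(x^*(t),u,t)\in N_U(u)$ only for $\nu=0$.

## 2. MAXIMUM PRINCIPLE

For $\lambda=(\lambda^0,\lambda^1,\lambda^2)\in\mathbb R\times\mathbb R^{d(K_1)}\times\mathbb R^{d(K_2)}$, $\psi\in\mathbb R^n$, and $\mu\in\mathbb R^{d(G)}$, define

$$H=\psi f-\lambda^0f_0,\qquad \bar H=H-\mu\Gamma,\qquad l(p,\lambda)=\lambda^0K_0(p)+\lambda^1K_1(p)+\lambda^2K_2(p).$$

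In expressions such as $H(t)$, $H(u,t)$, and $G_x(t)$, the missing arguments are $x^*(t)$, $u^*(t)$, $\psi(t)$, $\mu(t)$, and $\lambda^0$.

**Definition 2.** The process $(p^*,x^*,u^*)$ *satisfies the maximum principle* if there are a vector $\lambda$ with $\lambda^0\ge0$, $\lambda^1\ge0$, $\lambda^1K_1(p^*)=0$, an absolutely continuous function $\psi$, and a measurable essentially bounded function $\mu$ with the following properties. The maximum

$$h(t)=\max_{u\in U(t)}\bar H(u,t)=\max_{u\in U(t)}H(u,t)$$

is attained for every $t\in T$, the function $h$ is absolutely continuous, and

$$\text{either }\lambda^0>0,\quad\text{or}\quad\psi(t)\notin\operatorname{im}G_x^\top(t)\quad\forall t\in T,\tag{2}$$

$$\dot\psi(t)=-\bar H_x(t)\quad\text{for a.a. }t\in T,\tag{3}$$

$$\psi(t_k^*)=(-1)^{k+1}l_{x_k}(p^*,\lambda),\quad k=1,2,\tag{4}$$

$$h(t)=\bar H(t)\quad\text{for a.a. }t\in T,\tag{5}$$

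$$\dot h(t)=\bar H_t(t)\quad\text{for a.a. }t\in T,\tag{6}$$

$$h(t_k^*)=(-1)^kl_{t_k}(p^*,\lambda),\quad k=1,2,\tag{7}$$

$$\bar H_u(t)\in\operatorname{conv}N_U(u^*(t))\quad\text{for a.a. }t\in T.\tag{8}$$

No closure of the convex hull is taken in (8).

**Theorem 1** (Arutyunov and Karamzin). *Suppose that $(p^*,x^*,u^*)$ solves problem (1), the trajectory $x^*$ is regular, and the sets $U(t)$, $t\in T$, are uniformly bounded. Suppose also that at $p^*$ the terminal constraints are regular and coordinated with the state constraints. Then the maximum principle holds for $(p^*,x^*,u^*)$.*

**Remark 1.** We have corrected two misprints in the English text of [1]. First, $K_1$ and $K_2$ are interchanged there in the definitions of admissibility and coordination. Second, the theorem is printed with "optimal trajectory" in place of "regular trajectory."

Regularity is used in the proof in [1], and the statement is false without it. Indeed, take $n=m=1$, $U=\mathbb R$, $f=u^2$, $f_0=u$, $G=x$, $K_0=0$, and the terminal constraint $p=(0,0,0,1)$. Then $U(t)=\{0\}$, and the only admissible process has $x=u=0$. Condition (2) requires $\lambda^0>0$, whereas (8) gives $\lambda^0=0$.

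**Proof of Theorem 1.** Write $y=(x,t)$, $F=(f,1)$, and $y^*(t)=(x^*(t),t)$, and identify $p$ with $(y_1,y_2)$. Choose $R$ so that $|u|<R$ on all the sets $U(t)$, and put

$$V=\{u\in U:\ |u|\le R\},\qquad Z=\{(t,u):\ t\in T,\ u\in U(t)\}.$$

Differentiation of $G(y^*(t))=0$ gives $u^*(t)\in U(t)$ almost everywhere. Since $Z$ is compact, every $U(t)$ is therefore nonempty and compact.

The regularity of $x^*$ enters only through two finite-dimensional estimates, proved in the appendix (Lemma 2). There is a $c>0$ such that

$$(t,u)\in Z,\quad \xi-\nu\Gamma_u(y^*(t),u)\in N_U(u)\quad\Longrightarrow\quad|\nu|\le c|\xi|,\tag{9}$$

$$u\in V,\quad\operatorname{dist}(y,y^*(T))\le1/c\quad\Longrightarrow\quad\exists\,\tilde u\in V:\ \ \Gamma(y,\tilde u)=0,\ \ |\tilde u-u|\le c|\Gamma(y,u)|.\tag{10}$$

*Step 1. The penalty functional.* We add two variables: the speed of time $v$, and a shift $b$ of the right endpoint across the surface $G=0$. Let

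$$W=V\times[1/2,3/2],\qquad L=\operatorname{im}G_x^\top(t_2^*)\times\{0\}\subset\mathbb R^{n+1}.$$

The triples $z=(y_1,b,w)$ with $y_1\in\mathbb R^{n+1}$, $b\in L$, and measurable $w=(u,v):T\to W$ form a complete space in the metric

$$\rho(z,z')=|y_1-y_1'|+|b-b'|+\|w-w'\|_{L_1}.$$

Let $\mathcal M$ be its closed ball of radius $\delta$ about $z^*=(y^*(t_1^*),0,(u^*,1))$. To $z\in\mathcal M$ we assign a trajectory $y(s)$, $s\in T$, a shifted terminal vector $q$, and a cost $J$:

$$\dot y=vF(y,u),\quad y(t_1^*)=y_1,\qquad q=(y_1,\,y(t_2^*)+b),\qquad J(z)=K_0(q)+\int_Tvf_0(y,u)\,ds.$$

The mapping $vF$ is Lipschitz on bounded sets. By the Gronwall inequality, for small $\delta$ the trajectories exist on all of $T$, and $z\mapsto y(\cdot)$ is Lipschitz from $\mathcal M$ to $C(T)$.

We claim that, for small $\delta$, the conditions $K_1(q)\le0$, $K_2(q)=0$, and $\Gamma(y,u)=0$ a.e. imply $J(z)\ge J(z^*)$. Put $y_2=y(t_2^*)$. Coordination gives $G(y_1)=G(y_2+b)=0$. Since $dG(y)/ds=v\Gamma=0$, we have $G(y(s))\equiv0$. Hence

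$$0=G(y_2+b)-G(y_2)=\Big(\int_0^1G_y(y_2+\theta b)\,d\theta\Big)b.$$

The matrix in parentheses differs by $O(\delta)$ from $G_y(y^*(t_2^*))$, which is injective on $L$. Thus $b=0$. The last component $t(s)$ of $y(s)$ is increasing and bi-Lipschitz. Taking it as the independent variable, we obtain an admissible process of (1) with cost $J(z)$, and the claim follows.

For $0<\varepsilon<\delta$, set

$$\Phi_\varepsilon(z)=\Big(\big[(J(z)-J(z^*)+\varepsilon^2)^+\big]^2+|K_1(q)^+|^2+|K_2(q)|^2+\int_T|\Gamma(y,u)|^2ds\Big)^{1/2},$$

where $^+$ is the componentwise positive part. This functional is continuous on $\mathcal M$, it is positive by the claim, and $\Phi_\varepsilon(z^*)=\varepsilon^2$. The Ekeland principle [3] states that, for a continuous nonnegative function on a complete metric space with value at most $\varepsilon^2$ at $z^*$, there is a point $z_\varepsilon$ such that

$$\rho(z_\varepsilon,z^*)\le\varepsilon,\qquad\Phi_\varepsilon(z)-\Phi_\varepsilon(z_\varepsilon)\ge-\varepsilon\rho(z,z_\varepsilon)\quad\forall z\in\mathcal M.\tag{11}$$

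We mark the objects belonging to $z_\varepsilon$ by the index $\varepsilon$. With $\sigma_\varepsilon=\Phi_\varepsilon(z_\varepsilon)>0$, define the rows

$$\lambda_\varepsilon=\sigma_\varepsilon^{-1}\big((J(z_\varepsilon)-J(z^*)+\varepsilon^2)^+,\ K_1(q_\varepsilon)^+,\ K_2(q_\varepsilon)\big),\qquad\mu_\varepsilon(s)=\sigma_\varepsilon^{-1}\Gamma(y_\varepsilon(s),u_\varepsilon(s))^\top.$$

By construction,

$$|\lambda_\varepsilon|^2+\|\mu_\varepsilon\|_{L_2}^2=1.\tag{12}$$

*Step 2. The first variation.* Fix $\varepsilon$. Let $\Psi_\varepsilon=(\psi_\varepsilon,-\eta_\varepsilon):T\to\mathbb R^n\times\mathbb R$ solve the linear problem

$$\dot\Psi_\varepsilon=-v_\varepsilon\big(\Psi_\varepsilon F_y-\lambda_\varepsilon^0(f_0)_y\big)+\mu_\varepsilon\Gamma_y,\qquad\Psi_\varepsilon(t_2^*)=-l_{y_2}(q_\varepsilon,\lambda_\varepsilon),\tag{13}$$

with coefficients evaluated at $(y_\varepsilon(s),u_\varepsilon(s))$. In terms of the function

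$$P(y,w,s)=v\big(\Psi_\varepsilon(s)F(y,u)-\lambda_\varepsilon^0f_0(y,u)\big)-\frac{|\Gamma(y,u)|^2}{2\sigma_\varepsilon},$$

the equation reads $\dot\Psi_\varepsilon=-P_y(y_\varepsilon,w_\varepsilon,s)$.

Let $r=\rho(z,z_\varepsilon)\to0$, and let $\Delta$ denote increments from $z_\varepsilon$ to $z$. The quantities $q$, $\int vf_0\,ds$, and $\int|\Gamma|^2ds$ change by $O(r)$. Since $\sigma_\varepsilon>0$, the functional $\Phi_\varepsilon$ is locally a $C^1$ function of them. Therefore

$$
\begin{aligned}
\Delta\Phi_\varepsilon&=l_p(q_\varepsilon,\lambda_\varepsilon)\Delta q+\int_T\Delta\Big(\lambda^0_\varepsilon vf_0+\frac{|\Gamma|^2}{2\sigma_\varepsilon}\Big)ds+o(r)\\
&=l_p(q_\varepsilon,\lambda_\varepsilon)\Delta q+\int_T\big[\Psi_\varepsilon\Delta\dot y-P(y,w,s)+P(y_\varepsilon,w_\varepsilon,s)\big]ds+o(r).
\end{aligned}
$$

Here $\|\Delta y\|_C=O(r)$, $w\to w_\varepsilon$ in measure, and $P_y$ is continuous. The mean value theorem and bounded convergence give

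$$\int_T\big[P(y,w,s)-P(y_\varepsilon,w,s)\big]ds=-\int_T\dot\Psi_\varepsilon\Delta y\,ds+o(r).$$

Substituting this, integrating the derivative of $\Psi_\varepsilon\Delta y$, and using the end condition in (13), we obtain

$$
\begin{aligned}
\Delta\Phi_\varepsilon={}&\big(l_{y_1}(q_\varepsilon,\lambda_\varepsilon)-\Psi_\varepsilon(t_1^*)\big)\Delta y_1-\Psi_\varepsilon(t_2^*)\Delta b\\
&-\int_T\big[P(y_\varepsilon,w,s)-P(y_\varepsilon,w_\varepsilon,s)\big]ds+o(r).
\end{aligned}\tag{14}
$$

Since $\varepsilon<\delta$, all small variations of $z_\varepsilon$ stay in $\mathcal M$, and $\Delta\Phi_\varepsilon\ge-\varepsilon r$ by (11). Varying only $y_1$, and then only $b$, we get

$$|\Psi_\varepsilon(t_1^*)-l_{y_1}(q_\varepsilon,\lambda_\varepsilon)|\le\varepsilon,\qquad|\Psi_\varepsilon(t_2^*)b|\le\varepsilon|b|\quad\forall b\in L.\tag{15}$$

Next, let $s\in(t_1^*,t_2^*)$ be a Lebesgue point of $w_\varepsilon$. Replace $w_\varepsilon$ on $[s,s+\theta]$ by a constant $w\in W$, divide (14) by $\theta$, and let $\theta\downarrow0$. This shows that, for almost all $s$,

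$$P(y_\varepsilon(s),w,s)\le P(y_\varepsilon(s),w_\varepsilon(s),s)+\varepsilon|w-w_\varepsilon(s)|\quad\forall w\in W.\tag{16}$$

*Step 3. The bound on $\mu_\varepsilon$.* From now on $\varepsilon$ is small, and $C$ denotes constants independent of $\varepsilon$ and $s$. By (11), $y_\varepsilon\to y^*$ uniformly. So (10) provides $\tilde u\in V$ with $\Gamma(y_\varepsilon(s),\tilde u)=0$ and $|\tilde u-u_\varepsilon(s)|\le c\sigma_\varepsilon|\mu_\varepsilon(s)|$.

Put $w=(\tilde u,v_\varepsilon(s))$ in (16). The penalty on the left vanishes, and the terms containing $\eta_\varepsilon$ cancel. Since $f$ and $f_0$ are Lipschitz on bounded sets,

$$\tfrac12\sigma_\varepsilon|\mu_\varepsilon(s)|^2\le C\big(\lambda_\varepsilon^0+|\psi_\varepsilon(s)|+\varepsilon\big)\,\sigma_\varepsilon|\mu_\varepsilon(s)|.$$

The factor $\sigma_\varepsilon$ drops out, and we obtain the key estimate

$$|\mu_\varepsilon(s)|\le C\big(\lambda_\varepsilon^0+|\psi_\varepsilon(s)|+\varepsilon\big)\quad\text{for a.a. }s\in T.\tag{17}$$

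*Step 4. Conditions (3)–(7).* By (12), (13), and the Gronwall inequality, the $\Psi_\varepsilon$ are uniformly bounded. By (17) and (13), so are $\mu_\varepsilon$ and $\dot\Psi_\varepsilon$. Using the Arzelà–Ascoli theorem, weak compactness, and (11), choose a sequence $\varepsilon\to0$ along which

$$\lambda_\varepsilon\to\lambda,\qquad\Psi_\varepsilon\to(\psi,-\eta)\ \text{uniformly},\qquad\mu_\varepsilon\to\mu\ \text{weakly in }L_2,\qquad w_\varepsilon\to(u^*,1)\ \text{a.e.}$$

The functions $\psi$ and $\eta$ are Lipschitz, $\mu$ is essentially bounded, and $\lambda^0\ge0$, $\lambda^1\ge0$. Since $q_\varepsilon\to p^*$, the $j$th component of $\lambda^1_\varepsilon$ eventually vanishes if $K_1^j(p^*)<0$. Hence $\lambda^1K_1(p^*)=0$.

The coefficients $v_\varepsilon F_y$, $v_\varepsilon(f_0)_y$, and $\Gamma_y$ in (13) converge boundedly almost everywhere, and so in $L_2$. We may therefore pass to the limit in the integral form of (13) and in (15). This yields (3) and (4), conditions (6) and (7) with $\eta$ in place of $h$, and

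$$\psi(t_2^*)G_x^\top(t_2^*)=0.\tag{18}$$

Let $T_0$ be the set of full measure on which $u^*(s)\in U(s)$, $w_\varepsilon(s)\to(u^*(s),1)$, and (16), (17) hold along the whole sequence. Take $s\in T_0$, $u\in U(s)$, and $v\in[1/2,3/2]$. By (10), there are $\tilde u_\varepsilon\in V$ with $\Gamma(y_\varepsilon(s),\tilde u_\varepsilon)=0$ and $\tilde u_\varepsilon\to u$. Put $w=(\tilde u_\varepsilon,v)$ in (16) and discard the nonpositive penalty term on the right. In the limit,

$$v\big(H(u,s)-\eta(s)\big)\le H(s)-\eta(s).$$

The choice $v=1$ gives (5). The choice $u=u^*(s)$, $v=1\pm1/2$ gives $H(s)=\eta(s)$. Thus $h=\eta$ almost everywhere.

By (10), each $u\in U(t)$ lies within $c|\Gamma(y^*(t'),u)|\le C|t-t'|$ of $U(t')$, for any $t,t'\in T$. Hence $h$ is continuous, and $h=\eta$ everywhere. This proves (6) and (7).

*Step 5. Condition (8).* For $s\in T_0$, let $A(s)$ be the set of limit points of the sequence $\mu_\varepsilon(s)$. It is nonempty and compact. Eventually $|u_\varepsilon(s)|<R$, so $V$ and $U$ coincide near $u_\varepsilon(s)$. By (16) with $v=v_\varepsilon(s)$ and Lemma 1 of the appendix, the vector

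$$P_u(y_\varepsilon(s),w_\varepsilon(s),s)=v_\varepsilon\big(\psi_\varepsilon f_u-\lambda_\varepsilon^0(f_0)_u\big)-\mu_\varepsilon\Gamma_u$$

lies within $2\varepsilon$ of $N_U(u_\varepsilon(s))$. Since $N_U$ has closed graph,

$$H_u(s)-\nu\Gamma_u(s)\in N_U(u^*(s))\quad\forall\nu\in A(s).\tag{19}$$

For any vector $e$ and any measurable $E\subseteq T$, weak convergence and the Fatou lemma give

$$\int_E\langle\mu,e\rangle\,ds\le\int_E\limsup_{\varepsilon\to0}\langle\mu_\varepsilon,e\rangle\,ds=\int_E\max_{\nu\in A(s)}\langle\nu,e\rangle\,ds.$$

So, for almost all $s$, the inequality $\langle\mu(s),e\rangle\le\max_{\nu\in A(s)}\langle\nu,e\rangle$ holds for all rational $e$, and hence for all $e$. The set $\operatorname{conv}A(s)$ is compact, and the separation theorem gives

$$\mu(s)\in\operatorname{conv}A(s)\quad\text{for a.a. }s\in T.\tag{20}$$

Condition (8) follows from (19) and (20).

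*Step 6. Condition (2).* Suppose, to the contrary, that $\lambda^0=0$ and $\psi(\tau)=aG_x(\tau)$ for some $\tau\in T$ and $a\in\mathbb R^{d(G)}$. Set $\varphi(t)=\psi(t)-aG_x(t)$. The definition of $\Gamma$ gives $\Gamma_u=G_xf_u$ and $\frac d{dt}G_x(t)=\Gamma_x(t)-G_x(t)f_x(t)$. Thus (3) and (19) become

$$\dot\varphi=-\varphi f_x+(\mu-a)\Gamma_x,\qquad\varphi f_u-(\nu-a)\Gamma_u\in N_U(u^*(t))\quad\forall\nu\in A(t).$$

By (9), $|\nu-a|\le C|\varphi(t)|$ for all $\nu\in A(t)$. By (20), also $|\mu(t)-a|\le C|\varphi(t)|$ almost everywhere. Hence $|\dot\varphi|\le C|\varphi|$, and $\varphi(\tau)=0$ implies $\varphi\equiv0$.

Now (18) reads $aG_x(t_2^*)G_x^\top(t_2^*)=0$, so $a=0$. Therefore $\psi\equiv0$ and $h\equiv0$, and (4) and (7) reduce to

$$\lambda^1K_1'(p^*)+\lambda^2K_2'(p^*)=0.$$

Apply this row to the vector $d$ from the regularity of the terminal constraints. Since $\lambda^1\ge0$ is supported on the active indices, we get $\lambda^1=0$. The rank condition then gives $\lambda^2=0$.

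Thus $\lambda_\varepsilon\to0$ and $\psi_\varepsilon\to0$ uniformly. By (17), $\|\mu_\varepsilon\|_{L_\infty}\to0$, which contradicts (12). ∎

**Remark 2.** The proof also gives the normalization (18) and the refinement (19), (20) of condition (8). Step 6 uses this refinement, because Definition 1 concerns $N_U(u)$ and not its convex hull.

The proof in [1] has three levels. It first derives a maximum principle for mixed constraints from one for differential inclusions [2, Th. 6.27]. That level uses the Ekeland principle, a penalty whose weight is an extra state variable, measurable selections, and a division into two cases. A second Ekeland argument and a second passage to the limit restore the terminal constraints, with the help of a transformation rule for normal cones. Free time is then handled by a separate reduction. In the proof above, all constraints stand under one square root. The single estimate (17) then both bounds the multipliers and keeps them from vanishing in the limit, so no intermediate maximum principle is needed.

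Equality state constraints are studied further in [4]. For mixed constraints, the theorems of Clarke and de Pinho [5] and of Li and Ye [6] allow nonsmooth data and rest on Clarke's necessary conditions for differential inclusions. Other treatments are given in [7], in [8] by the $v$-change of time, and in [9] by penalty functions; see also [10] for a sequential form of the weak maximum principle. A route to Theorem 1 through a mixed-constraint theorem includes the proof of that theorem. It must also exclude the degenerate multipliers $\psi=aG_x$, $\mu=a$.

The individual devices used here are known; our contribution is their combination into one penalization.

- The passage from $G$ to $\Gamma$ is due to Gamkrelidze [11], and the control $v$ to Dubovitskii and Milyutin (see [8]).
- Square-root functionals are standard in proofs by the Ekeland principle [12, 13], and (14) is an increment formula of Rozonoer's type [14].
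- A quadratic penalty and a bound of the form (17) occur in [1], where the bound has a different proof. Comparison with a nearby feasible point is familiar from finite-dimensional penalty methods.
- The shift $b$ is a parametrized substitute for the enlarged terminal set of [1]. The subtraction of $aG_x$ and the Gronwall argument in Step 6 also come from [1].

## 3. APPENDIX

The two lemmas below are standard facts of variational analysis (see [2]), which we prove from the definitions. Estimate (9) is the calibrated constraint qualification of [5], and the proof of (10) follows Ioffe's method [15].

**Lemma 1.** *Let a scalar function $g$ be differentiable at $u\in U$, let $\varepsilon>0$, and let $g(u')\le g(u)+\varepsilon|u'-u|$ for all $u'\in U$ near $u$. Then $\operatorname{dist}(g'(u),N_U(u))\le2\varepsilon$.*

**Proof.** Put $\xi=g'(u)$. For $\theta>0$, let $u_\theta$ be a point of $U$ nearest to $u+\theta\xi$. Squaring the inequality $|u+\theta\xi-u_\theta|\le\theta|\xi|$ gives

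$$|u_\theta-u|^2\le2\theta\langle\xi,u_\theta-u\rangle.$$

In particular, $u_\theta\to u$ as $\theta\downarrow0$. By hypothesis, the right-hand side is then at most $2\theta(\varepsilon+o(1))|u_\theta-u|$. Hence the vectors $(u+\theta\xi-u_\theta)/\theta$ lie within $2\varepsilon+o(1)$ of $\xi$. Their limit points belong to $N_U(u)$ by definition. ∎

**Lemma 2.** *Let $x^*$ be regular, let the sets $U(t)$ be uniformly bounded, and let $R$, $V$, $Z$ be as at the start of the proof of Theorem 1. Then (9) and (10) hold for all sufficiently large $c$.*

**Proof.** Each assertion persists when $c$ increases, so they can be treated separately.

Suppose that (9) fails for every $c$. After scaling, there are $(t_i,u_i)\in Z$, unit vectors $\nu_i$, and $\xi_i\to0$ with $\xi_i-\nu_i\Gamma_u(y^*(t_i),u_i)\in N_U(u_i)$. Passing to a subsequence, we find $t$, $u$, $\nu$ such that

$$(t,u)\in Z,\qquad|\nu|=1,\qquad-\nu\Gamma_u(y^*(t),u)\in N_U(u).\tag{21}$$

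This contradicts Definition 1.

Suppose that (10) fails for $c=i$ at a pair $(y_i,u_i)$, $i=1,2,\dots$ We may assume that $y_i\to y^*(t)$ for some $t\in T$. Let $\hat u_i$ minimize the function

$$u'\mapsto|\Gamma(y_i,u')|+|u'-u_i|/i$$

on the compact set $V$. Comparison with $u_i$ gives $|\hat u_i-u_i|\le i|\Gamma(y_i,u_i)|$. Since (10) fails, $\Gamma(y_i,\hat u_i)\ne0$. Comparison with a fixed $\bar u\in U(t)$ gives

$$|\Gamma(y_i,\hat u_i)|\le|\Gamma(y_i,\bar u)|+2R/i\to0.$$

So, along a subsequence, $\hat u_i\to u\in U(t)$, and the unit rows $\nu_i=\Gamma(y_i,\hat u_i)^\top/|\Gamma(y_i,\hat u_i)|$ converge to some $\nu$.

For large $i$ we have $|\hat u_i|<R$. By minimality and the triangle inequality, Lemma 1 applies to $g=-|\Gamma(y_i,\cdot)|$ at $\hat u_i$ with $\varepsilon=1/i$. Hence $-\nu_i\Gamma_u(y_i,\hat u_i)$ lies within $2/i$ of $N_U(\hat u_i)$. In the limit we again obtain (21), a contradiction. ∎
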